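\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Failure of the strong equilibrium condition]{Optimal mild equilibria can fail to be strong\\ at almost every state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
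Bayraktar, Zhang and Zhou proved, for Markov chains with bounded rates and log sub-additive discounting, that optimal mild stopping equilibria are strong. We determine how much of this survives for Brownian motion in $\R^d$. Payoffs are bounded, continuous and nonnegative, stopping regions are finely closed, and the discount rate is $C^2$ and nonincreasing with negative slope at time zero. For $d=1$, an optimal mild equilibrium satisfies the strong condition at every state. For $d=2$, it does so at Lebesgue almost every state, and an example with hyperbolic discounting shows that exceptions occur. For $d\ge3$ and every discount function in this class, there is a Lipschitz payoff whose only mild equilibrium \emph{violates} the strong condition at almost every state. For $d\ge 3$ a violation on a set of positive measure can occur with a payoff that is $C^{3,\alpha}$ for all $\alpha<1$, but not with a payoff in $C_b^{3,1}$.
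\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a standard Brownian motion in $\R^d$, started at $x$ under $\PP_x$. An agent with payoff function $f\ge0$ and discount function $\delta$ faces the stopping problem
\begin{equation}\label{P}
\sup_\tau\E_x[\delta(\tau)f(X_\tau)],
\end{equation}
where the reward is zero on $\{\tau=\infty\}$. Unless $\delta$ is exponential, her later selves may reject the rule that she prefers now. Following \citet{Strotz}, one then looks for a stopping region from which no self wishes to deviate.

For a Borel set $S$ and $\eps>0$, put
\begin{gather*}
\tau_S:=\inf\{t\ge0:X_t\in S\},\qquad \tau_S^\eps:=\inf\{t\ge\eps:X_t\in S\},\\
J(x,S):=\E_x[\delta(\tau_S)f(X_{\tau_S})],\qquad J_\eps(x,S):=\E_x[\delta(\tau^\eps_S)f(X_{\tau^\eps_S})].
\end{gather*}
By a \emph{stopping region} we mean a Borel set $S$ that is finely closed, that is, contains every $x$ with $\PP_x(\tau_S=0)=1$. All closed sets qualify. Passing to the fine closure does not change $\tau_S$, so no stopping rule is lost; see \citet{HW}. The convention ensures that a state at which the agent stops at once is tested as a stopping state.

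\begin{defn}
A stopping region $S$ is a mild equilibrium if $J(\cdot,S)\ge f$. It is an optimal mild equilibrium if, in addition, $J(\cdot,S)\ge J(\cdot,R)$ for every mild equilibrium $R$.
\end{defn}

These notions come from \citet{HN} and \citet{HZ}. They put no restriction on the selves who are told to stop. The \emph{weak} equilibria of \citet{CL}, in the form used by \citet{BZZ}, require in addition that $J_\eps(x,S)\le f(x)+o(\eps)$ for $x\in S$. The \emph{strong} equilibria of \citet{BZZ} dispense with the error term. We shall keep track of the states at which this last requirement fails.

\begin{defn}
The exceptional set of a mild equilibrium $S$ is
\[
\Ex(S):=\{x\in S:\ J_{\eps_n}(x,S)>f(x)\text{ for some sequence }\eps_n\downarrow0\}.
\]
The equilibrium is strong if $\Ex(S)=\emptyset$.
\end{defn}

\citet[Theorem 2.1]{BZZ} prove that $\Ex(S)=\emptyset$ for every optimal mild equilibrium of an irreducible Markov chain with bounded rates and payoffs, under log sub-additive discounting. They ask about diffusions, and \citet[Section 1.1]{HW} raise the question again in several dimensions. \citet{BWZ} give a positive answer for one-dimensional diffusions under further hypotheses, which include a piecewise $C^2$ payoff and a stopping region whose boundary points do not accumulate. On a finite horizon, \citet{WZ} construct weak equilibria for multidimensional diffusions, and \citet{Zhou} shows that a Markov chain may have no strong equilibrium. The remedy in the latter paper is to waive the strong condition on the boundary of the stopping region. Other nonexistence results concern control problems \citep{HJ} and stopping with a running cost \citep{TWZ}.

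One might expect from this that the theorem of \citet{BZZ} holds for diffusions outside a negligible set of states. We show that for Brownian motion this is true exactly when $d\le2$. Under Assumptions \ref{A1} and \ref{A2} below, we obtain three results.

First, for $d\ge3$ we construct a Lipschitz payoff for which immediate stopping is the only mild equilibrium, although almost every self strictly prefers certain arbitrarily short delays (Theorem \ref{T1}). The stopping region is $\R^d$ and has no boundary. Hence existence of strong equilibria is not restored by ignoring boundary points, or any other null set of states.

Second, the dimension cannot be lowered. For every bounded continuous payoff, the exceptional set of an optimal mild equilibrium is empty if $d=1$ and null if $d=2$ (Theorem \ref{T2}). Nothing is assumed about the shape of the stopping region. In the plane the exceptional set can be nonempty (Proposition \ref{plane}).

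Third, we find the smoothness at which the phenomenon disappears. For $d\ge3$ the exceptional set can fill an arbitrarily large proportion of space when $f\in C^{3,\alpha}$ for all $\alpha<1$. It is null in every dimension when $f\in C_b^{3,1}$ (Theorem \ref{T3}).

The role of the dimension has a heuristic explanation. Suppose that $f\approx1$ and that, in suitable units, waiting near the origin costs $c|x|^2$ per unit of time, while decreasing impatience adds a bonus $t^2/2$ for a wait of length $t$. A fixed delay $\eps$ costs $cd\eps^2/2$, so it is profitable if $c<1/d$. A rule of waiting until the exit from a ball must also be accepted by the selves near its boundary. This requires the integral of $c|x|^2$ over the ball to be at most that of the mean exit time, which means $c\le2/d^2$. There is room between the two thresholds precisely when $d\ge3$. The second comparison is a relative of the classical inequality between torsional rigidity and polar moment of inertia \citep{DW}. Our construction repeats such a cost profile at all scales. The positive results rest on a lower bound for the cost of waiting under an optimal mild equilibrium (Proposition \ref{comp}).

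Section 2 states and proves the three theorems. Section 3 contains the planar example.

\section{The Main Results}

The following assumptions are in force throughout.

\begin{assumption}\label{A1}
The payoff $f:\R^d\to[0,\infty)$ is bounded, continuous and not identically zero.
\end{assumption}

\begin{assumption}\label{A2}
We have $\delta(t)=\exp(-\int_0^th(s)\,ds)$, where $h:[0,\infty)\to[0,\infty)$ is $C^2$ and nonincreasing, $\int_0^\infty h=\infty$, and $\kappa:=-h'(0)>0$. We write $\rho:=h(0)$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} implies log sub-additivity, $\delta(s+t)\ge\delta(s)\delta(t)$. It holds for $(1+\beta t)^{-\gamma}$ with $\beta,\gamma>0$, and for every nontrivial mixture of two decaying exponentials.
\end{remark}

Our first main result is the counterexample. It is proved in Section \ref{S1}.

\begin{thm}\label{T1}
Let $d\ge3$, and let $\delta$ satisfy Assumption \ref{A2}.
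\begin{itemize}
\item[(i)] There is a positive, $\Z^d$-periodic, Lipschitz payoff for which $\R^d$ is the only mild equilibrium and Lebesgue almost every state belongs to $\Ex(\R^d)$.
\item[(ii)] For each $\eta>0$ there is a positive, $\Z^d$-periodic payoff, of class $C^{3,\alpha}$ for all $\alpha<1$, for which $\R^d$ is the only mild equilibrium and $|\Ex(\R^d)\cap[0,1]^d|\ge1-\eta$.
\end{itemize}
In particular, strong equilibria need not exist.
\end{thm}

The next two results show that the dimension in Theorem \ref{T1} and the smoothness in part (ii) are best possible. They are proved in Sections \ref{S2} and \ref{S3}. An optimal mild equilibrium always exists in our setting, by Lemma \ref{exist}.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $S$ be an optimal mild equilibrium.
\begin{itemize}
\item[(i)] If $d=1$, then $\Ex(S)=\emptyset$.
\item[(ii)] If $d=2$, then $\Ex(S)$ has Lebesgue measure zero.
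\end{itemize}
\end{thm}

\begin{thm}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, with $d$ arbitrary. Suppose that $f\in C_b^{3,1}$, i.e., its derivatives of order at most three are bounded and Lipschitz. Then $\Ex(S)$ has Lebesgue measure zero for every optimal mild equilibrium $S$.
\end{thm}

\subsection{Preliminaries}

We write $p_t$ for the heat kernel and $P_t$ for convolution with $p_t$, acting on functions or measures. Put $\mathcal R:=\int_0^\infty e^{-\rho t}P_t\,dt$. A \emph{finely open} set $D$ is the complement of a stopping region, and $\sigma_D:=\tau_{D^c}$. The letters $c,C$ denote positive constants that may change from line to line. By the Markov property, any entry time $\sigma$ satisfies
\begin{equation}\label{mom}
\E_x[\sigma^k]\le k!\,\big(\sup_y\E_y[\sigma]\big)^{k-1}\E_x[\sigma],\qquad k=1,2,\dots
\end{equation}

Set $q:=\delta'+\rho\delta=(\rho-h)\delta$. Assumption \ref{A2} gives, for all $s,t\ge0$,
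\begin{equation}\label{q}
\begin{gathered}
0\le q(t)\le\sup q<\rho,\qquad q(t+s)\ge q(t)\delta(s),\\
|q(t)-\kappa t|\le Ct^2,\qquad |\delta(t)-e^{-\rho t}-\tfrac12\kappa t^2|\le Ct^3.
\end{gathered}
\end{equation}
Given a stopping region $S$, define
\[
V(t,x):=\E_x[\delta(t+\tau_S)f(X_{\tau_S})],\qquad W(t,x):=\E_x[q(t+\tau_S)f(X_{\tau_S})].
\]
We abbreviate $V:=V(0,\cdot)=J(\cdot,S)$ and $W:=W(0,\cdot)$. Note that $J_\eps(\cdot,S)=P_\eps V(\eps,\cdot)$. For a finely open $D$ put
\[
K_D(x):=\E_x[V(\sigma_D,X_{\sigma_D})],\qquad W_D(x):=\E_x[W(\sigma_D,X_{\sigma_D})].
\]
Thus $K_D$ is the value of waiting until $\sigma_D$ and following $S$ afterwards. The identity
\[
\delta(t+s)=e^{-\rho t}\delta(s)+\int_0^te^{-\rho u}q(t-u+s)\,du
\]
and the Markov property yield
\begin{align}
V(x)&=\E_x\Big[e^{-\rho\tau_S}f(X_{\tau_S})+\int_0^{\tau_S}e^{-\rho t}W(X_t)\,dt\Big],\label{repV}\\
K_D(x)&=\E_x\Big[e^{-\rho\sigma_D}V(X_{\sigma_D})+\int_0^{\sigma_D}e^{-\rho t}W_D(X_t)\,dt\Big],\label{repK}\\
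J_\eps(x,S)&=e^{-\rho\eps}P_\eps V(x)+\int_0^\eps e^{-\rho(\eps-t)}P_\eps W(t,\cdot)(x)\,dt.\label{repJ}
\end{align}
This conversion of non-exponential discounting into a running reward appears in \citet[Lemma 2.1]{WZ}.

\subsection{Proof of Theorem \ref{T1}}\label{S1}

The payoff will be $f=\mathcal R\nu$ for a measure $\nu$, which acts as a cost of waiting. For a measure $\mu$ with bounded continuous potential $\mathcal R\mu$, let $A^\mu$ be the associated continuous additive functional. If $\mu$ has density $g$, then $A^\mu_t=\int_0^tg(X_s)\,ds$.

Let $\Gamma_{L,0}$ be $L$ times the surface measure on the hyperplanes $\{x_1\in L\Z\}$. Fix a smooth probability density supported in $[-1,1]$. For $0<\theta<1/4$, rescale it to $[-\theta L,\theta L]$, and let $\Gamma_{L,\theta}$ be its convolution with $\Gamma_{L,0}$ in the variable $x_1$. In all cases, in the sense of distributions,
\begin{equation}\label{b}
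\Gamma_{L,\theta}=1+\tfrac12b''(x_1),\qquad 0\le b\le L^2/4,\qquad |b'|\le L.
\end{equation}
Here $b$ is the periodic extension of $y(L-y)$, $y\in[0,L]$, or its mollification. For smooth $g$ it follows that
\begin{equation}\label{prod}
g\,\Gamma_{L,\theta}=g+\tfrac12\Delta(gb)-b'\partial_1g-\tfrac12b\Delta g.
\end{equation}
By Dynkin's formula, if $L\le1$ and $\tau$ is a stopping time with $\E_x[\tau]\le1$, then
\begin{equation}\label{disc}
\Big|\E_x\big[A_\tau^{g\Gamma_{L,\theta}}\big]-\E_x\int_0^\tau g(X_t)\,dt\Big|\le C\|g\|_{C^2}L.
\end{equation}

Let $r=r(x)$ be the distance from $(x_1,x_2,x_3)$ to the lattice $(\Z+\frac12)^3$. Fix a smooth $\Z^3$-periodic function $m$ of $(x_1,x_2,x_3)$ such that
\[
m\ge0.3\,r^2\ \text{ everywhere},\qquad m=0.3\,r^2\ \text{ if }r\le\tfrac18,\qquad m\ge7\ \text{ if }r\ge\tfrac14.
\]
The next lemma carries a bound on the expected waiting time from one scale to the next.

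\begin{lemma}\label{level}
The following holds for all large integers $N$, uniformly in $\theta\in[0,1/4)$. Let $\mu=(m+N^{-1/3})\Gamma_{1/N,\theta}$. Let $\tau$ be the entry time of a stopping region, and put $T(x)=\E_x[\tau]$. If $T\le1$ and
\begin{equation}\label{star}
\E_x[A^\mu_\tau]\le1.1\,\E_x\int_0^\tau T(X_t)\,dt\qquad\text{for all }x,
\end{equation}
then $T\le N^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{disc} and \eqref{star}, $\E_x\int_0^\tau(m-1.1T)(X_t)\,dt\le\xi$, where $\xi:=C/N$. Suppose that $R\le1/2$, and that a bounded $C^{1,1}$ function $v\ge0$ vanishes on $\{r\ge R\}$ and satisfies
\begin{equation}\label{bar}
\tfrac12\Delta v\le m-1.1T-\lambda\quad\text{a.e.}
\end{equation}
for some $\lambda>0$. Dynkin's formula gives $\lambda T\le v+\xi$, so $T\le\xi/\lambda$ on $\{r\ge R\}$. The mean exit time from $\{r<R\}$ is $(R^2-r^2)_+/3$. The strong Markov property therefore gives
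\begin{equation}\label{bar2}
T\le\tfrac13(R^2-r^2)_++\xi/\lambda.
\end{equation}
We use this repeatedly, together with $\frac12\Delta(R^2-r^2)^2=10r^2-6R^2$ on $\{r<R\}$. Put
\[
\Phi_R:=\tfrac13(R^2-r^2)_++R^2/100.
\]

First take $v=4(\frac14-r^2)_+^2$. Then $\frac12\Delta v\le-3.5$ on $\{r\le\frac14\}$, and $\frac12\Delta v\le4$ elsewhere. Hence \eqref{bar} holds with $\lambda=1$, and $T\le\Phi_{1/2}$ for large $N$.

Next suppose that $T\le\Phi_R$ with $R\le1/2$. Let $R_1^2=0.99R^2$, $v=(R_1^2-r^2)_+^2/15$ and $\lambda=R^2/100$. On $\{r<R_1\}$,
\[
\tfrac12\Delta v=\tfrac23r^2-0.396R^2,\qquad m-1.1\Phi_R-\lambda\ge\tfrac23r^2-0.388R^2.
\]
On $\{r\ge R_1\}$ we have $m-1.1\Phi_R-\lambda\ge(0.297-0.025)R^2>0$. Thus \eqref{bar} holds. By \eqref{bar2}, $T\le\Phi_{R_1}$ provided that $R^4\ge2\cdot10^4\xi$. We iterate until this proviso fails, and obtain $T\le CN^{-1/2}$.

Finally, \eqref{b} gives $\E_x[A^\mu_\tau]\ge N^{-1/3}(T(x)-N^{-2}/4)$. The right side of \eqref{star} is at most $CN^{-1/2}T(x)$, which is at most $\frac12N^{-1/3}T(x)$ for large $N$. Hence $T\le N^{-2}$.
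\end{proof}

Let $L_n:=N^{-n}$. For $\theta\in[0,1/4)$ and positive integers $n_0$ and $1/\ell$, define
\[
\mu_n:=L_n^2\big(m(x/L_n)+N^{-1/3}\big)\Gamma_{L_{n+1},\,\theta/n^2},\qquad
\nu:=\rho\,\Gamma_{\ell,\theta}+\kappa\sum_{n\ge n_0}\mu_n,\qquad f:=\mathcal R\nu.
\]
Doubling the widths of the slabs that carry these measures gives the set
\[
Z:=\{\dist(x_1,\ell\Z)\le2\theta\ell\}\cup\bigcup_{n\ge1}\{\dist(x_1,L_{n+1}\Z)\le2\theta n^{-2}L_{n+1}\}.
\]
It satisfies $|Z\cap[0,1]^d|\le12\theta$.

Call a point $z\in L_n(\Z+\frac12)^3$ \emph{good} if $\dist(z_1,L_{n-k}\Z)\ge kL_n$ for $1\le k\le n$. Let $G_n$ be the set of $x$ such that $(x_1,x_2,x_3)$ lies within $N^{-1/3}L_n$ of a good point.

\begin{lemma}\label{cheap}
The following holds for all large $N$, uniformly in $\theta$ and $\ell$. Almost every $x$ belongs to infinitely many $G_n$. If $x\in G_n\setminus Z$ and $\eps=N^{-1/4}L_n^2$, then
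\begin{equation}\label{cheap1}
\sum_{j\ge1}\int_0^\eps P_t\mu_j(x)\,dt\le0.46\,\eps^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix a cube $Q$ of the grid of mesh $L_j$, and consider the points of $L_n(\Z+\frac12)^3$ in its projection to $\R^3$. The proportion that are not good is at most
\[
\sum_{k=1}^{n-j}2kN^{-k}+2nN^{j-n}.
\]
The last term covers all $k>n-j$, since the points excluded by these lie within $nL_n$ of one of two faces of $Q$. The total is below $1/2$ for large $n$. Hence $|G_n\cap Q|\ge|Q|/N$ for large $n$, and so $|Q\cap\limsup G_n|\ge|Q|/N$. As $Q$ is arbitrary, the Lebesgue density theorem proves the first claim.

In the rest of the proof, $o(1)$ refers to $N\to\infty$ and is uniform in the other parameters. For $z\in(\Z+\frac12)^3$ and $y\in\R^3$ we have $m(y)\le0.3|y-z|^2+C|y-z|^4$. By scaling and \eqref{disc}, the term $j=n$ in \eqref{cheap1} is at most
\[
L_n^4\Big(\int_0^{N^{-1/4}}\big(0.9\,t+Ct^2+CN^{-1/3}\big)dt+\frac CN\Big)=(0.45+o(1))\eps^2.
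\]
By \eqref{b}, the terms $j>n$ add up to at most $C\sum_{j>n}L_j^2(\eps+L_{j+1}^2)=o(1)\eps^2$.

Now let $j=n-1-k$ with $k\ge0$. The distance from $x_1$ to $L_{j+1}\Z$ is at least $(k+1)L_n/3$. Since $x\notin Z$, the distance from $x$ to the support of $\mu_j$ is at least $(k+1)L_n/6$. The Gaussian tail gives
\[
\int_0^\eps P_t\mu_j(x)\,dt\le CL_j^2L_{j+1}\sqrt\eps\,e^{-(k+1)^2N^{1/4}/72}\le CL_n^4N^{3(k+1)}e^{-(k+1)^2N^{1/4}/72}.
\]
The sum of these bounds over $k\ge0$ is $o(1)\eps^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Fix $N$ as in the two lemmas. Take $\theta=0$ for (i), and $0<\theta<\min(\eta,1)/12$ for (ii).

\emph{Step 1: the payoff.} Write $\mu_n=g\,\Gamma_{L_{n+1},\theta/n^2}$. By \eqref{prod},
\[
\mathcal R\mu_n=-gb+\mathcal R\big(g+\rho gb-b'\partial_1g-\tfrac12b\Delta g\big).
\]
The operator $\mathcal R$ maps bounded functions boundedly to Lipschitz functions. Thus the supremum and the Lipschitz constant of $\mathcal R\mu_n$ are $O(L_n^2)$. Likewise $f_0:=\rho\mathcal R\Gamma_{\ell,\theta}$ is Lipschitz, and $|f_0-1|\le\rho\ell^2/4$. So $f$ is periodic and Lipschitz. By \eqref{q} we can fix $n_0$ and $\rho'<\rho$ such that, for all small $\ell$,
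\[
0.99\le f\le1.05,\qquad \sup q\cdot\sup f\le\rho'.
\]
If $\theta>0$, the density of $\mu_n$ has $C^{1,\alpha}$ norm $O(n^6L_n^{1-\alpha})$, which is summable for $\alpha<1$. Since $(\rho-\frac12\Delta)f=\nu$, the Schauder estimates then give $f\in C^{3,\alpha}$.

\emph{Step 2: uniqueness.} The set $\R^d$ is a mild equilibrium. Let $S$ be any mild equilibrium, and put $\tau=\tau_S$, $T(x)=\E_x[\tau]$ and $a(x)=\E_x[1-e^{-\rho\tau}]$. The function $f-f_0$ is $\rho$-excessive, and $W\le\rho'$. So \eqref{repV} gives
\[
0\le V(x)-f(x)\le\frac{\rho'}\rho a(x)+\E_x[e^{-\rho\tau}f_0(X_\tau)]-f_0(x)\le-\Big(1-\frac{\rho'}\rho\Big)a(x)+\frac{\rho\ell^2}2.
\]
Hence $\PP_x(\tau>1)\le\E_x[\tau\wedge1]\le C\ell^2$, with $C$ independent of $x$, $S$ and $\ell$. For small $\ell$, the Markov property at integer times gives $T\le2C\ell^2$. In view of \eqref{mom} and \eqref{q}, we can now fix $\ell$ so small that every mild equilibrium satisfies
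\[
T\le L_{n_0}^2,\qquad W\le1.1\,\kappa T.
\]
Since $\delta(\tau)-1=\int_0^\tau(q-\rho\delta)(\tau-t)\,dt$, we have
\[
V(x)-\E_x[f(X_\tau)]=\E_x\int_0^\tau(W-\rho V)(X_t)\,dt.
\]
Dynkin's formula gives $\E_x[f(X_\tau)]-f(x)=\E_x[\int_0^\tau\rho f(X_t)\,dt-A^\nu_\tau]$. Add the two identities and use $V\ge f$. For every $n\ge n_0$ we get
\[
\kappa\,\E_x[A_\tau^{\mu_n}]\le\E_x[A^\nu_\tau]\le\E_x\int_0^\tau W(X_t)\,dt\le1.1\,\kappa\,\E_x\int_0^\tau T(X_t)\,dt.
\]
After Brownian scaling by $L_n$, this is \eqref{star}. By Lemma \ref{level}, $T\le L_n^2$ implies $T\le L_{n+1}^2$. Thus $T\equiv0$ and $S=\R^d$.

\emph{Step 3: profitable delays.} Let $x\in\limsup G_n\setminus Z$, and let $\eps=N^{-1/4}L_n^2$ run through the indices with $x\in G_n$. The point $x$ has positive distance from the support of $\Gamma_{\ell,\theta}$. By \eqref{cheap1}, $\int_0^\eps P_t\nu(x)\,dt\le0.47\kappa\eps^2$ for all large such $n$. Therefore
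\begin{align*}
J_\eps(x,\R^d)&=e^{\rho\eps}\delta(\eps)\Big(f(x)-\int_0^\eps e^{-\rho t}P_t\nu(x)\,dt\Big)\\
&\ge f(x)+\kappa\eps^2\big(\tfrac12f(x)-0.47\big)-C\eps^3.
\end{align*}
As $f\ge0.99$, this exceeds $f(x)$ for large $n$. So $\Ex(\R^d)$ contains almost every point outside $Z$, which proves both parts.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{S2}

We use three standard facts. For the first two see \citet[Part 2, Chapter IX]{Doob}, and for the third see \citet[Chapter 3]{Shiryaev} and \citet{ElKaroui}.

\begin{itemize}
\item[(F1)] Let $A$ be Borel, $\tau_A^+:=\inf\{t>0:X_t\in A\}$ and $A^r:=\{x:\PP_x(\tau_A^+=0)=1\}$. Then $A^r$ and $A\cup A^r$ are stopping regions, with entry times a.s.\ equal to $\tau_A^+$ and $\tau_A$. The set $A\setminus A^r$ is polar.
\item[(F2)] A bounded finely continuous Borel function is a.s.\ continuous along the path. The set of times spent in a stopping region is a.s.\ closed. For $d=1$ the fine topology is the usual one.
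\item[(F3)] Let $B$ be an open ellipsoid, and let $w,g$ be bounded Borel functions with $g$ finely continuous. Put
\[
U(x)=\sup_{\tau\le\sigma_B}\E_x\Big[\int_0^\tau e^{-\rho t}w(X_t)\,dt+e^{-\rho\tau}g(X_\tau)\Big].
\]
Then $B\cap\{U>g\}$ is finely open, and its exit time is optimal.
\end{itemize}

The first two lemmas adapt the intersection argument of \citet{HZ} and \citet{HW} to our class of stopping regions.

\begin{lemma}\label{remove}
Let $S$ be a stopping region and $D$ a finely open set with $K_D\ge f$. Then $J(\cdot,S\setminus D)\ge K_D$, so $S\setminus D$ is a mild equilibrium. In particular, $K_D\le V$ if $S$ is an optimal mild equilibrium.
\end{lemma}

\begin{proof}
Let $\sigma_0=0$. From time $\sigma_n$, wait until $X$ is in $D^c$, then wait until it is in $S$, and call the resulting time $\sigma_{n+1}$. Log sub-additivity gives
\[
\E_x[\delta(\sigma_{n+1})f(X_{\sigma_{n+1}})]\ge\E_x[\delta(\sigma_n)K_D(X_{\sigma_n})]\ge\E_x[\delta(\sigma_n)f(X_{\sigma_n})].
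\]
For $n=0$ the left side is $K_D(x)$. We have $\sigma_n\le\tau_{S\setminus D}$, and $\sigma_n\uparrow\tau_{S\setminus D}$ by (F2). Now use bounded convergence.
\end{proof}

\begin{lemma}\label{exist}
Countable intersections of mild equilibria are mild, and $S^r$ is mild whenever $S$ is. An optimal mild equilibrium exists, and its value function is finely continuous.
\end{lemma}

\begin{proof}
Let $S,R$ be mild and $D=R^c$. Log sub-additivity gives $K_D\ge J(\cdot,R)\ge f$. By Lemma \ref{remove} and symmetry, $S\cap R$ is mild and its value dominates both values. If $S_n\downarrow S_\infty$, then $\tau_{S_n}\uparrow\tau_{S_\infty}$ by (F2), so the values converge. This proves the first claim.

The process $t\mapsto\inf\{s>t:X_s\in S\}$ is right-continuous. Hence $J(X_t,S^r)$ is the optional projection of a bounded right-continuous process, and $J(\cdot,S^r)$ is finely continuous. It agrees with $J(\cdot,S)$ off the polar set $S\setminus S^r$. Thus, for mild $S$,
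\begin{equation}\label{reg}
J(\cdot,S^r)=\lim_{t\downarrow0}P_tJ(\cdot,S)\ge f,\qquad\text{and so}\qquad J(\cdot,S^r)\ge J(\cdot,S).
\end{equation}
Intersecting a maximizing sequence gives a mild $S$ that maximizes $P_1J(\cdot,S)(0)$. For any mild $R$ we then have $J(\cdot,R)\le J(\cdot,S\cap R)=J(\cdot,S)$ a.e. By \eqref{reg}, $J(\cdot,R)\le J(\cdot,S^r)$ everywhere. So $S^r$ is optimal, and every optimal mild equilibrium has the same value as $S^r$.
\end{proof}

For the rest of Section 2, $S$ is an optimal mild equilibrium. Apply (F3) with $w=0$ and $g=V$, and let $D=B\cap\{U>V\}$. By \eqref{repK}, $K_D\ge U\ge V$, so $U=V$ by Lemma \ref{remove}. Letting $B\uparrow\R^d$ shows that $V$ is $\rho$-excessive. In particular $V>0$, and the Riesz representation gives
\[
V=\mathcal R\nu,\qquad \nu:=(\rho-\tfrac12\Delta)V\ge0.
\]
Since $V$ is bounded, the $\nu$-measures of unit balls are uniformly bounded. By \eqref{repJ}, for $x\in S$,
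\begin{equation}\label{fail}
J_\eps(x,S)>f(x)\quad\Longrightarrow\quad e^{-\rho\eps}\int_0^\eps P_t\nu(x)\,dt<\int_0^\eps P_\eps W(t,\cdot)(x)\,dt.
\end{equation}
We therefore need lower bounds for $\nu$. Let $G_D$ denote the Green function of $\frac12\Delta$ in $D$.

\begin{prop}\label{comp}
Let $B$ be an open ellipsoid and $\pi$ a finite measure on $B$. For finely open $D\subset B$, let $\varphi_D$ be the density of the measure $\E_\pi\int_0^{\sigma_D}e^{-\rho t}\mathbf 1_{\{X_t\in\cdot\}}dt$. Let $F:B\times[0,\infty)\to[0,\infty)$ be Borel, and continuous and nondecreasing in its second variable, with $F(\cdot,\varphi_B)$ bounded. Suppose that
\begin{equation}\label{hyp}
W_D\ge F(\cdot,\varphi_D)\quad\text{a.e.\ on $D$, for every finely open }D\subset B.
\end{equation}
Then
\[
\iint G_B(x,y)\,\pi(dx)\,\nu(dy)\ge\int_B\int_0^{\varphi_B(y)}F(y,g)\,dg\,dy.
\]
\end{prop}

\begin{proof}
We maximize a convex functional by repeated linearization, as in d.c.\ programming \citep{DC}. Put $\Psi(y,a)=\int_0^aF(y,g)\,dg$ and
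\[
\Lambda(D):=\E_\pi\big[e^{-\rho\sigma_D}V(X_{\sigma_D})-V(X_0)\big]+\int_B\Psi(y,\varphi_D(y))\,dy.
\]
For $D=B$ the first term is at least $-\iint G_B\,d\pi\,d\nu$. So it suffices to show that $\Lambda(B)\le0$.

Start from $D_0=B$. Given $D_n$, let $w_n=F(\cdot,\varphi_{D_n})$, let $U_n$ be the value in (F3) with $w=w_n$ and $g=V$, and let $D_{n+1}=B\cap\{U_n>V\}$. By induction, $D_n$ and $U_n$ decrease, and $w_n$ decreases a.e. Convexity gives
\[
\Psi(\cdot,\varphi_{D_{n+1}})-\Psi(\cdot,\varphi_{D_n})\ge w_n(\varphi_{D_{n+1}}-\varphi_{D_n}).
\]
Since $\sigma_{D_{n+1}}$ is optimal for $U_n$, it follows that $\Lambda(D_{n+1})\ge\Lambda(D_n)$. Also $\Psi(\cdot,\varphi_{D_n})\le w_n\varphi_{D_n}$. Hence
\begin{equation}\label{LB}
\Lambda(B)\le\Lambda(D_n)\le\int(U_n-V)\,d\pi.
\end{equation}
Let $D$ be the complement of the fine closure of $\bigcup_nD_n^c$. Then $\sigma_{D_n}\downarrow\sigma_D$ a.s., so $\varphi_{D_n}\downarrow\varphi_D$ and $w_n\downarrow w:=F(\cdot,\varphi_D)$ a.e. By (F2) and bounded convergence,
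\[
V(x)\le\lim_nU_n(x)=\E_x\Big[e^{-\rho\sigma_D}V(X_{\sigma_D})+\int_0^{\sigma_D}e^{-\rho t}w(X_t)\,dt\Big]\le K_D(x).
\]
The last step uses \eqref{hyp} and \eqref{repK}. Lemma \ref{remove} now gives $K_D\le V$. Thus $U_n\downarrow V$, and \eqref{LB} yields $\Lambda(B)\le0$.
\end{proof}

\subsubsection{The line}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}(i)}]
Here $S$ is closed and $V$ is continuous. By translation it suffices to assume $0\in S$ and prove $0\notin\Ex(S)$. Put $v=\kappa V(0)>0$.

\emph{Step 1: linearization.} There is a bounded function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{lin}
|W(t,y)-W(y)-\kappa tV(y)|\le\omega(t)\big(W(y)+\kappa tV(y)\big)\qquad\text{for all }t,y.
\end{equation}
Indeed, as $t\to0$ we have, uniformly in $u\ge0$,
\[
\delta(t+u)=(1+o(1))\delta(u),\qquad \rho-h(t+u)=(1+o(1))(\rho-h(u)+\kappa t).
\]
For small $u$ the second relation follows from the continuity of $h'$. For $u$ bounded away from zero it follows because $h$ is uniformly continuous and $\rho-h(u)$ is bounded away from zero. Multiplying the two relations gives \eqref{lin} for small $t$. For the other $t$ use $q(t+u)\le\rho\delta(u)$.

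Let $B=(-s,s)$, and let $\sigma$ be the exit time of an open $D\subset B$. Then $\E_y[\sigma\mid X_\sigma]\le Cs^2$ and $\E_y[\sigma^2]\le Cs^2\E_y[\sigma]$. For each $\eta>0$ we have $\omega(t)\le\eta+C_\eta t$. So \eqref{lin} gives
\begin{equation}\label{lin2}
W_D(y)=(1+o(1))\,\E_y[W(X_\sigma)+v\sigma]\qquad\text{as }s\to0,
\end{equation}
uniformly in $D$ and $y\in[-s,s]$.

For $D=B\setminus S$ we have $W_D=W$. Since $W=0$ on $S$, we obtain
\begin{equation}\label{Wshape}
W=(1+o(1))(\psi+vT)\ \text{ on }[-s,s],\qquad \psi(y):=\sum_\pm\alpha_\pm(\pm y-\ell_\pm)_+.
\end{equation}
Here $T(y):=\E_y[\sigma_{B\setminus S}]\le|y|(s-|y|)$, and $\ell_\pm$ is the largest $z\in[0,s]$ with $\pm z\in S$. The coefficients are $\alpha_\pm=W(\pm s)/(s-\ell_\pm)$, or zero if $\ell_\pm=s$.

\emph{Step 2: the function $F$.} Let $D\subset B$ be open, $\sigma=\sigma_D$, $y\in B$ and $g=G_D(y,0)=G_D(0,y)$. Tanaka's formula gives $\E_y|X_\sigma|=|y|+g$ and $\E_y[(X_\sigma)_+]=y_++g/2$. By Jensen's inequality,
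\[
\E_y[\sigma]=\E_y[X_\sigma^2]-y^2\ge2|y|g+g^2.
\]
The strong Markov property gives $\E_y[\sigma+T(X_\sigma)]\ge T(y)$. For $0\le\ell\le s$ and $|z|\le s$ we have $s(z-\ell)_+\ge(s+\ell)z_+-\ell(z+s)$. Therefore
\[
\E_y[(X_\sigma-\ell)_+]\ge F_\ell(y,g):=\frac1s\big((s+\ell)(y_++g/2)-\ell(y+s)\big)_+.
\]
Inserting these bounds and \eqref{Wshape} into \eqref{lin2}, we find $W_D(y)\ge(1-o(1))F(y,g)$, where
\[
F(y,g):=\sum_\pm\alpha_\pm F_{\ell_\pm}(\pm y,g)+v\max\{2|y|g+g^2,\ T(y)\}.
\]
Let $\pi$ be the unit mass at $0$. Then $\varphi_D\le G_D(0,\cdot)$, so Proposition \ref{comp} applies to $(1-o(1))F$. We have $G_B(0,y)=s-|y|$ and $0\le s-|y|-\varphi_B(y)\le Cs^3$. Moreover,
\[
F(y,s-|y|)\le W(s)+W(-s)+vs^2=o(1),
\]
because $W(y)\le C\E_y[\tau_S\wedge1]$ and $0\in S$. Consequently
\begin{equation}\label{As}
\int(s-|y|)_+\,\nu(dy)\ge(1-o(1))\int_{-s}^s\int_0^{s-|y|}F(y,g)\,dg\,dy-o(s^4).
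\end{equation}

\emph{Step 3: integration.} As $g$ runs over $[0,s-|y|]$, the function $F_\ell(y,g)$ increases from $(y-\ell)_+$ to $(s+y)(s-\ell)/(2s)$. Its slope is $(s+\ell)/(2s)$ wherever it is positive. Its double integral is thus
\[
\frac s{s+\ell}\int_{-s}^s\Big(\frac{(s+y)^2(s-\ell)^2}{4s^2}-(y-\ell)_+^2\Big)dy=\frac{s(s-\ell)^2}3=\frac{2s}3\int_{-s}^s(y-\ell)_+\,dy.
\]
On the same range, the maximum in $F$ is at least $2|y|g+g^2+(T(y)-2sg)_+$. Put $I=\int_{-s}^sT$, so that $I\le s^3/3$. The double integral of the maximum is at least
\[
\frac{s^4}3+\frac1{4s}\int_{-s}^sT^2\ \ge\ \frac{s^4}3+\frac{I^2}{8s^2}\ \ge\ \frac{25}{24}\Big(\frac{s^4}6+\frac{sI}2\Big).
\]
In the last inequality, the difference of the two sides decreases in $I\in[0,s^3/3]$ and vanishes at the right endpoint. By \eqref{Wshape} and \eqref{As}, there is $s_0>0$ such that
\begin{equation}\label{tent}
\int(s-|y|)_+\,\nu(dy)\ge1.04\Big(\frac{vs^4}6+\frac s2\int_{-s}^sW(y)\,dy\Big),\qquad 0<s\le s_0.
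\end{equation}

Integrate \eqref{tent} against $2p_\eps(s)\,ds$ and use
\[
\int_0^\infty2(s-|y|)_+p_\eps(s)\,ds=\int_0^\eps p_t(y)\,dt,\qquad\int_{|y|}^\infty sp_\eps(s)\,ds=\eps p_\eps(y).
\]
The range $s>s_0$ contributes $O(e^{-c/\eps})$ to the integral of the right side. Hence
\[
\int_0^\eps P_t\nu(0)\,dt\ge1.04\big(\tfrac12v\eps^2+\eps P_\eps W(0)\big)-O(e^{-c/\eps}).
\]
On the other hand, \eqref{lin} gives $\int_0^\eps P_\eps W(t,\cdot)(0)\,dt=(1+o(1))(\frac12v\eps^2+\eps P_\eps W(0))$. By \eqref{fail}, $0\notin\Ex(S)$.
\end{proof}

\subsubsection{The plane}

For a positive definite matrix $\Sigma$, let $P_\Sigma$ denote convolution with the centered Gaussian density of covariance $\Sigma$. Put $\lambda(\Sigma):=2/\tr(\Sigma^{-1})$.

\begin{lemma}\label{gauss}
In any dimension, if $\eps$ is small and $\Sigma\le2\eps I$, then for all $z$,
\[
P_\Sigma\nu(z)\ge(1-C\sqrt\eps)\,\kappa\lambda(\Sigma)\inf_{|y-z|\le2\eps^{1/4}}V(y).
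\]
\end{lemma}

\begin{proof}
Let $v$ be $\kappa$ times the infimum, and let $k(y)=\frac12(y-z)^\top\Sigma^{-1}(y-z)$. For $0<a\le\eps^{-1/2}$, the ellipsoid $B=\{k<a\}$ lies within $2\eps^{1/4}$ of $z$. Its mean exit time is $\lambda(\Sigma)(a-k)_+$. Let $\pi$ be Lebesgue measure on $B$. By reversibility,
\[
\varphi_D(y)=\E_y\int_0^{\sigma_D}e^{-\rho t}\,dt\quad\text{a.e.}
\]
By \eqref{mom}, this lies between $(1-C\sqrt\eps)\E_y[\sigma_D]$ and $\E_y[\sigma_D]$. From \eqref{q} and \eqref{mom},
\[
W_D(y)\ge\E_y[q(\sigma_D)V(X_{\sigma_D})]\ge(1-C\sqrt\eps)\,v\,\E_y[\sigma_D].
\]
Proposition \ref{comp} with $F(y,g)=(1-C\sqrt\eps)vg$ gives
\[
\int(a-k)_+\,d\nu\ge(1-C\sqrt\eps)\,v\lambda(\Sigma)\int\tfrac12(a-k)_+^2\,dy.
\]
Integrate against $e^{-a}\,da$. Over $(0,\infty)$, both $(a-k)_+$ and $\frac12(a-k)_+^2$ integrate to $e^{-k}$. The right side is proportional to $a^{2+d/2}$, so the range $a>\eps^{-1/2}$ carries a fraction $O(\sqrt\eps)$ of its integral. Dividing by $\int e^{-k}\,dy$ proves the lemma.
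\end{proof}

Since $\lambda(tI)=2t/d$, for $d=2$ this lower bound matches the leading term of the gain in \eqref{fail}. Exceptional states are therefore states of near equality. The next lemma shows that such states are rare.

\begin{lemma}\label{stab}
There is an absolute constant $C$ with the following property. Let $Q=[0,1]^2$ and $\eta>0$. Let $\mu$ be a measure on $\R^2$ such that
\[
H(x,\Sigma):=P_\Sigma\mu(x)-\lambda(\Sigma)+\eta\ge0\qquad\text{whenever }\dist(x,Q)\le1,\quad\tfrac12I\le\Sigma\le2I.
\]
Then $Y:=\{x\in Q:\int_1^2H(x,tI)\,dt\le2\eta\}$ has measure at most $C\eta$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small and $Y\ne\emptyset$. Then $P_{t_0}\mu(x_0)\le3$ for some $x_0\in Q$ and $t_0\in[\frac74,2]$. On the set where $\dist(x,Q)\le1$ and $\frac12I\le\Sigma\le\frac{13}8I$, the Gaussian density centered at $x$ and its derivatives in $(x,\Sigma)$ up to order three are at most $Cp_{t_0}(x_0-\cdot)$ in absolute value. So $H$ and these derivatives of $H$ are bounded there by an absolute constant. Since $H\ge0$, Taylor's formula in the direction $-\nabla H$ gives
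\[
|\nabla_{x,\Sigma}H(x,tI)|^2\le CH(x,tI),\qquad x\in Q,\quad1\le t\le\tfrac32.
\]
We have $\nabla_\Sigma P_\Sigma\mu=\frac12D_x^2P_\Sigma\mu$ and $\nabla\lambda(tI)=\frac12I$. Thus $D_x^2H=I+2\nabla_\Sigma H$ at $\Sigma=tI$.

Put $\Phi(x)=\int_1^{3/2}H(x,tI)\,dt$. By the Cauchy--Schwarz inequality, every $x\in Y$ satisfies
\[
0\le\Phi(x)\le2\eta,\qquad|\nabla\Phi(x)|\le C\sqrt\eta,\qquad D^2\Phi(x)\ge(\tfrac12-C\sqrt\eta)I.
\]
If $x,x'\in Y$ are at distance $r$, then $2\eta\ge\Phi(x')\ge-C\sqrt\eta\,r+r^2/5-Cr^3$. Hence $r\le C\sqrt\eta$ or $r\ge c$. So $Y$ is covered by a bounded number of discs of radius $C\sqrt\eta$.
\end{proof}

We also need to control the continuation region near a typical point of $S$. If the $\mu$-measures of unit balls are uniformly bounded, then Lebesgue's differentiation theorem gives
\begin{equation}\label{max}
\sup_{t>0}P_t\mu(x)<\infty\qquad\text{for a.e.\ }x.
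\end{equation}

\begin{lemma}\label{quad}
Let $u\ge0$ be a bounded Borel function on $\R^d$ with $u\le P_tu+C_0t$ for all $t>0$. Then for a.e.\ $x\in\{u=0\}$ there is $M$ such that $u(y)\le M|y-x|^2$ for all $y$.
\end{lemma}

\begin{proof}
The distribution $\mu=\frac12\Delta u+C_0$ is a nonnegative measure to which \eqref{max} applies. So for a.e.\ $x\in\{u=0\}$ we have $P_tu(x)\le\int_0^tP_s\mu(x)\,ds\le C_xt$ for all $t$. With $t=|y-x|^2$, we get $u(y)\le P_tu(y)+C_0t\le CP_{2t}u(x)+C_0t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}(ii)}]
Let $u(y)=\E_y[\tau_S\wedge1]$, so that $u\le P_tu+t$. For an integer $M$, let $A$ be the set of $x\in S$ such that
\[
|x|\le M,\qquad V(x)\ge1/M,\qquad\sup_tP_t\nu(x)\le M,\qquad u(y)\le M|y-x|^2\ \text{ for all }y.
\]
By \eqref{max} and Lemma \ref{quad}, these sets exhaust $S$ up to a null set as $M\to\infty$. It suffices to show that $|A\cap\Ex(S)|=0$. Constants may now depend on $M$.

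Let $x\in A$ and $|y-x|\le1$. For $t\ge|y-x|^2$ we have $|P_t\nu(y)-P_t\nu(x)|\le C|y-x|t^{-1/2}P_{2t}\nu(x)$. Since $V=\mathcal R\nu$, and the smaller $t$ contribute at most $M|y-x|^2$ to $V(x)$, it follows that
\begin{equation}\label{lip}
V(y)\ge V(x)-C|y-x|.
\end{equation}
Also, \eqref{q} gives
\begin{equation}\label{Wup}
W(t,\cdot)\le\kappa tV+Ct^2+Cu,\qquad t\le1.
\end{equation}

Let $\eps_n=2^{-n}$ with $n$ large. Let $Y_n$ be the set of $x\in A$ such that $J_\eps(x,S)>f(x)$ for some $\eps\in[2\eps_n,4\eps_n]$. Consider a square $Q$ of the grid of mesh $\sqrt{\eps_n}$ that meets $A$. Pick $x_Q\in Q\cap A$, and put
\[
v:=\kappa V(x_Q),\qquad\eta_Q:=\eps_n^{1/4}+\eps_n^{-1}\sup_{x\in Q\cap A}P_{4\eps_n}u(x).
\]
By Lemma \ref{gauss} and \eqref{lip},
\begin{equation}\label{low}
P_\Sigma\nu(z)\ge v\lambda(\Sigma)-C\eps_n^{5/4}\qquad\text{if }\dist(z,Q)\le\sqrt{\eps_n},\quad0<\Sigma\le4\eps_nI.
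\end{equation}
Let $x\in Q\cap Y_n$, with corresponding delay $\eps$. We have $P_\eps V(x)\le e^{\rho\eps}V(x)$, and $\kappa V(x)\le v+C\sqrt{\eps_n}$ by \eqref{lip}. So \eqref{fail} and \eqref{Wup} give $\int_0^\eps(P_t\nu(x)-vt)\,dt\le C\eps_n^2\eta_Q$. By \eqref{low} the integrand is at least $-C\eps_n^{5/4}$. Hence
\[
\int_{\eps_n}^{2\eps_n}(P_t\nu(x)-vt)\,dt\le C\eps_n^2\eta_Q.
\]
Let $z_Q$ be the lower left corner of $Q$, and let $\mu$ be the rescaling of $\nu$ for which
\[
P_\Sigma\mu(z)=(v\eps_n)^{-1}P_{\eps_n\Sigma}\nu(z_Q+\sqrt{\eps_n}\,z).
\]
Lemma \ref{stab}, with $\eta=C\eta_Q$, gives $|Q\cap Y_n|\le C\eta_Q|Q|$.

We sum these bounds as in the estimate of the Marcinkiewicz integral \citep[Chapter I]{Stein}. Put $a(y)=\dist(y,A)^2$, so that $u\le Ma$. For $x\in Q\cap A$ and $x'\in Q$,
\[
p_{4\eps_n}(x-y)\le Ce^{-a(y)/(16\eps_n)}p_{16\eps_n}(x'-y).
\]
Integrating over $x'\in Q$ and summing over $Q$, we obtain
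\[
|Y_n|\le C\eps_n^{1/4}+C\int\frac{a(y)}{\eps_n}e^{-a(y)/(16\eps_n)}\chi(y)\,dy,\qquad\chi:=\sup_{0<t\le16}P_t\mathbf 1_{\{|x|\le M+2\}}.
\]
The function $\chi$ is integrable, and $\sum_n(a/\eps_n)e^{-a/(16\eps_n)}$ is bounded uniformly in $a\ge0$. Thus $\sum_n|Y_n|<\infty$. Since $A\cap\Ex(S)\subset\limsup Y_n$, the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
In Theorem \ref{T1}(i), ``almost every'' cannot be replaced by ``every''. If $\R^d$ is optimal, the right side of \eqref{fail} is $O(\eps^2)$. The measure $\nu$ is nonzero, and by differentiation of measures $\liminf_{t\downarrow0}P_t\nu(x)>0$ for $\nu$-a.e.\ $x$. No such $x$ is exceptional.
\end{remark}

\subsection{Proof of Theorem \ref{T3}}\label{S3}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Put $g=\rho f-\frac12\Delta f$, a $C^{1,1}$ function. We first show that $g>0$ a.e.\ on $S$. At a.e.\ point of $\{g=0\}$, the Lipschitz map $\nabla g$ vanishes and has derivative zero. So a.e.\ $x\in\{g\le0\}$ satisfies
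\[
\sup_{|y-x|\le r}g(y)\le o(r^2).
\]
Suppose that such a point $x$ lies in $S$. Then $f(x)=V(x)>0$. Let $B$ be the open ball of radius $r$ about $x$, and let $\sigma=\sigma_B$. For $y\in B$,
\[
\E_y[\sigma^2]=\frac{(d+4)r^2-d|y-x|^2}{d(d+2)}\,\E_y[\sigma]\ge cr^2\E_y[\sigma],
\]
while $\E_y[\sigma^3]\le Cr^4\E_y[\sigma]$. By Dynkin's formula and \eqref{q}, for small $r$ and all $y\in B$,
\begin{align*}
J(y,B^c)-f(y)&=\E_y\big[(\delta(\sigma)-e^{-\rho\sigma})f(X_\sigma)\big]-\E_y\int_0^\sigma e^{-\rho t}g(X_t)\,dt\\
&\ge\big(c\kappa f(x)-o(1)\big)r^2\,\E_y[\sigma]>0.
\end{align*}
So $B^c$ is a mild equilibrium with $J(x,B^c)>V(x)$. This contradicts the optimality of $S$.

Now let $u=V-f\ge0$, which vanishes on $S$. Since $\delta$ is nonincreasing, $V(x)\le\E_x[V(X_{t\wedge\tau_S})]$. Since $\Delta f$ is bounded, it follows that
\[
u(x)\le\E_x[u(X_{t\wedge\tau_S})]+Ct\le P_tu(x)+Ct.
\]
By Lemma \ref{quad}, a.e.\ $x\in S$ is, for some integer $M$, a member and a density point of
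\[
A=\{z\in S:u(y)\le M|y-z|^2\text{ for all }y\}.
\]
At such a point $u(y)\le M\dist(y,A)^2=o(|y-x|^2)$. Hence $P_\eps u(x)=o(\eps)$, and also $P_\eps\mathbf 1_{S^c}(x)\to0$. We have $V(\eps,\cdot)\le\delta(\eps)f+u+C\eps\mathbf 1_{S^c}$. Therefore
\[
J_\eps(x,S)\le\delta(\eps)P_\eps f(x)+o(\eps)=f(x)-\eps g(x)+o(\eps).
\]
As $g>0$ a.e.\ on $S$, almost no point of $S$ is exceptional.
\end{proof}

\section{An example with an exceptional state in the plane}

We finish by showing that the null set in Theorem \ref{T2}(ii) need not be empty. In accordance with Lemma \ref{gauss}, the terms of order $\eps^2$ cancel. The gain from a delay appears at order $\eps^3$.

\begin{prop}\label{plane}
Let $d=2$ and $\delta(t)=1/(1+t)$. For sufficiently small $s_0>0$, let
\[
f(x)=1+s+s^3/6,\qquad s=\min\{|x|^2/2,\ s_0\}.
\]
Then $\R^2$ is the only mild equilibrium, and $0\in\Ex(\R^2)$.
\end{prop}

\begin{proof}
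Under $\PP_0$, the variable $|X_\eps|^2/2$ is exponential with mean $\eps$. So for small $\eps$,
\[
J_\eps(0,\R^2)=\frac{1+\eps+\eps^3+O(e^{-c/\eps})}{1+\eps}>1=f(0).
\]

For uniqueness we work on $\{|x|^2\le2s_0\}$, where $\frac12\Delta=s\partial_s^2+\partial_s$ on radial functions. Let $\phi(z)=\sum_{n\ge0}z^n/(n!)^2$, so that $\frac12\Delta\phi(as)=a\phi(as)$. The zeros of this Bessel function are negative, and its product expansion shows that each derivative of $\log\phi$ is bounded on $[0,\infty)$. Moreover $\log\phi(z)=z-z^2/4+z^3/9+O(z^4)$. Hence
\[
g(x):=\exp\int_0^\infty\log\phi(as)\,e^{-a}\,da=1+s+s^3/3+O(s^4)
\]
is smooth in $s$. The function $u=g-f$ satisfies $u=s^3/6+O(s^4)$ and $\frac12\Delta u-u=\frac32s^2+O(s^3)$. Choose $s_0$ so that both are positive for $0<s\le s_0$.

Let $B=\{|x|<R\}$ with $R^2\le2s_0$, and let $g_R$ be the value of $g$ on $\partial B$. Since $\delta(t)=\int_0^\infty e^{-at}e^{-a}\,da$, Jensen's inequality gives, on $\bar B$,
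\[
\hat g(x):=\E_x[\delta(\sigma_B)g(X_{\sigma_B})]=g_R\int_0^\infty\frac{\phi(as)}{\phi(aR^2/2)}e^{-a}\,da\ge g(x).
\]
The two sides have the same value and the same normal derivative on $\partial B$. By log sub-additivity, every stopping time $\tau\le\sigma_B$ therefore satisfies
\begin{equation}\label{ghat}
\E_x[\delta(\tau)g(X_\tau)]\le\E_x[\delta(\tau)\hat g(X_\tau)]\le\hat g(x)\le g(x)+C(R-|x|)^2.
\end{equation}

Now let $S$ be a mild equilibrium. Intersect its images under a countable dense group of rotations, and let $S'\subset S$ be the set of regular points of the intersection, as in (F1). By Lemma \ref{exist}, $S'$ is mild. It contains $\{|x|^2\ge2s_0\}$, where $f$ is maximal. The function $k(x)=\E_x[e^{-\tau_{S'}}]$ is invariant under the group, and $k=\lim_{t\downarrow0}P_tk$. Each $P_tk$ is continuous and hence radial, so $S'=\{k=1\}$ is radial. Since $S'$ is finely closed, its positive radii form a closed subset of $(0,\infty)$.

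Suppose that $S'\ne\R^2$. Then some positive radius is missing, and it lies in a maximal interval $(R_0,R)$ of missing radii, with $R_0\ge0$ and $R^2\le2s_0$. Let $R_0<|x|<R$ and $\tau=\tau_{S'}$. By \eqref{ghat}, $\delta(t)\ge e^{-t}$ and Dynkin's formula,
\[
0\le J(x,S')-f(x)\le C(R-|x|)^2-\E_x\int_0^\tau e^{-t}\big(\tfrac12\Delta u-u\big)(X_t)\,dt.
\]
By Hopf's lemma, the last expectation is at least $c(R-|x|)$ as $|x|\uparrow R$. This is a contradiction. Hence $S=S'=\R^2$.
\end{proof}

\end{document}
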